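\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsfonts,amsmath,amssymb,framed}

\makeatletter
\renewcommand{\section}{\@startsection{section}{1}{0pt}{-12pt}{5pt}{\large\bf}}
\renewcommand{\subsection}{\@startsection{subsection}{2}{0pt}{-12pt}{-5pt}{\normalsize\bf}}
\makeatother

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\C}{\mathfrak{C}}
\newcommand{\size}{\mathrm{size}}

\title{Learning mixtures of arbitrary distributions over discrete domains:\\
the price of polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

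\begin{document}
\maketitle

\begin{abstract}
Suppose we are handed a class $\C$ of $N$ distributions over $[n]$, written out
in full, together with samples from an unknown mixture of $k$ of them.
Exhaustive search learns the mixture to total variation distance $\eps$ from
$O(k\log N/\eps^2)$ samples, in time $N^{O(k)}$. We determine, up to an absolute
constant, how many samples are needed in polynomial time. The answer is
$\Theta(k\log N/\eps^4)$, where the lower bound assumes the random CSP
hypothesis of Barak, Kindler and Steurer. More precisely,
\begin{itemize}
\item {\bf Lower bound:} For every fixed small $\eps$, a polynomial-time learner
needs $\Omega(k\log N/\eps^4)$ samples, with an implied constant independent of
$\eps$. This holds although the target is exactly a $k$-mixture and the learner
may output any distribution. Under the exponential form of the hypothesis, the
same number of samples is needed in time $N^{o(k)}$.
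\item {\bf Algorithm:} A convex program over assignments of samples to
components learns from $O(k\log N/\eps^4)$ samples, with no assumption on $\C$.
\item {\bf Size of the hypothesis:} The algorithm outputs a mixture of
$O(k/\eps^2)$ members of $\C$. Under the same hypothesis this is optimal for
polynomial-time algorithms, even those that know the target exactly.
\end{itemize}
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Background and motivation.}
A \emph{$k$-mixture} from a class $\C$ of distributions is a convex combination
of at most $k$ members of $\C$. Chan, Diakonikolas, Servedio and Sun
\cite{CDSS13} observed that mixtures from any learnable class can be learned
from few samples. Their generic algorithm takes exponential time, because it
tries every way of assigning samples to components. They called this obstacle
the \emph{credit assignment} problem. They avoided it for components that are
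close to histograms with $t$ bins, giving an efficient algorithm with
$O(kt/\eps^3)$ samples, and they asked whether an efficient algorithm could
reach the optimal dependence $1/\eps^2$. For histograms the answer turned out to
be yes \cite{CDSS14,ADLS17}.

This paper asks the same question for an arbitrary class: how many additional
samples does it cost to avoid exhaustive credit assignment? To separate the
difficulty of mixing from the difficulty of searching $\C$, we give the learner
the whole class as input.

\begin{definition}
An \emph{$\eps$-learner} receives $k$, the probability tables of a class
$\C=\{f_1,\dots,f_N\}$ of distributions over $[n]$, and independent samples from
an unknown $k$-mixture $p$ from $\C$. With probability at least $2/3$ it must
output the table of a distribution $h$ with $\dtv(p,h)\le\eps$. It is
\emph{efficient} if its running time is polynomial in the length of its input.
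\end{definition}

The hypothesis $h$ need not be a mixture from $\C$. Without a time limit the
sample complexity is given by standard arguments, which we recall in
Appendix~\ref{ap:info}.

\begin{proposition}\label{prop:info}
Let $N\ge k^2$ be sufficiently large and let $1/N\le\eps\le1/100$. With
unlimited time, $\Theta(k\log N/\eps^2)$ samples are necessary and sufficient
for $\eps$-learning.
\end{proposition}

The algorithm behind Proposition~\ref{prop:info} examines $N^{O(k)}$ candidates.
We show that, under a hypothesis on random constraint satisfaction problems,
efficiency costs a factor of exactly $\Theta(1/\eps^2)$ in the sample size.

\subsection{A general algorithm.}
The upper bound holds for every class. The components may have different
supports and arbitrary linear dependencies.

\begin{theorem}\label{thm:upper}
For $\eps\ge1/N$ there is an efficient $\eps$-learner that uses
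$O(k\log N/\eps^4)$ samples and outputs a mixture of $O(k/\eps^2)$ members of
$\C$.
\end{theorem}

The algorithm finds this mixture by reading the components only at the sample
points. It maximizes the objective of the EM algorithm over fractional credit
assignments, and charges each component for the largest share of a sample that
it claims.

\subsection{A matching lower bound.}
Our main result is that Theorem~\ref{thm:upper} cannot be improved. Some
assumption is needed, since the search in Proposition~\ref{prop:info} takes
polynomial time if $\mathsf{P}=\mathsf{NP}$.

Call a predicate $P:\{\pm1\}^K\to\{0,1\}$ \emph{pairwise uniform} if some
distribution on $P^{-1}(1)$ has uniform marginals on all pairs of coordinates.
A constraint of $\mathrm{CSP}(P)$ applies $P$ to $K$ literals on distinct
variables. In a \emph{random} instance the constraints are independent and
uniform.

\begin{hypothesis}[Random CSP hypothesis \cite{BKS13}]\label{hyp}
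Fix a pairwise uniform predicate $P$ and constants $\Lambda,\eta>0$, and
consider instances of $\mathrm{CSP}(P)$ with $M$ variables and $\Lambda M$
constraints. No randomized polynomial-time algorithm does both of the following:
\begin{enumerate}
\item[(i)] accept with probability at least $2/3$ every instance in which a
$1-\eta$ fraction of the constraints can be satisfied;
\item[(ii)] accept a random instance with probability $o(1)$.
\end{enumerate}
The \emph{exponential form} of the hypothesis says the same of time $2^{o(M)}$.
\end{hypothesis}

This is the pairwise uniform case of the hypothesis of Barak, Kindler and
Steurer, stated for randomized algorithms. For the 3SAT predicate it is Feige's
hypothesis \cite{Fei02}. Both forms are supported by a theorem of Kothari, Mori,
O'Donnell and Witmer \cite{KMOW17}: sum-of-squares proofs need degree
$\Omega(M)$ to refute such random instances.

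\begin{theorem}[Main result]\label{thm:lower}
There is an absolute constant $\kappa>0$ with the following property. Assume
Hypothesis~\ref{hyp}, and fix any $0<\eps\le1/100$.
\begin{enumerate}
\item[(a)] No efficient $\eps$-learner uses at most $\kappa\,k\ln N/\eps^4$
samples for all large $k$.
\item[(b)] No efficient algorithm, even one that is given the table of the
$k$-mixture $p$, finds for all large $k$, with probability $2/3$, a mixture of
at most $\kappa\,k/\eps^2$ members of $\C$ within distance $\eps$ of $p$.
\end{enumerate}
Both statements hold already for $n\le N$ and $k^2\le N\le k^{25}$. Under the
exponential form of the hypothesis, both hold for algorithms that run in time
$N^{o(k)}$.
\end{theorem}

Thus, under the exponential form, changing the sample size by an absolute
constant factor changes the best running time from polynomial to exponential.

\smallskip
\noindent{\bf Flat components.}
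The hard classes lie within the framework of \cite{CDSS13}. Their members are
histograms with $t=O(\log N\cdot\log(1/\eps)/\eps^2)$ bins, over a domain of
size $n=\Theta(k\log N/\eps^2)$. So the $O(kt/\eps^2)$-sample histogram learner
of \cite{ADLS17}, which never looks at $\C$, is optimal for them among efficient
algorithms up to a factor $O(\log(1/\eps))$. The empirical distribution is
optimal up to a constant. Knowing $\C$ saves a factor $1/\eps^2$ in principle,
but only a constant factor in polynomial time.

\smallskip
\noindent{\bf Smaller error.}
Hypothesis~\ref{hyp} concerns fixed predicates, and this is why
Theorem~\ref{thm:lower} fixes $\eps$ as $k$ grows. The reduction itself also
works for polynomially small $\eps$, where the gap becomes a power of $k$. In
that range we have evidence rather than a consequence of Hypothesis~\ref{hyp}:
a better learner would solve a detection problem on which all polynomials of
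degree up to a constant times $\sqrt{k}$ fail (Section~\ref{sec:small}).

\smallskip
\noindent{\bf Our approach.}
We encode a constraint satisfaction problem as a class $\C$ whose members
fluctuate strongly. A satisfying assignment selects $k$ members whose
fluctuations cancel exactly, so that their mixture is uniform. We then add to
the components a perturbation of relative size $\eps$, with signs $s$ of our own
choosing. We can sample from the perturbed mixture without knowing the
assignment, so we can run a learner and check its answer.

The difficulty is that the perturbed class gives $s$ away. We hide each
perturbed component among decoys. This is cheap because shifting a smooth
distribution by an $\eps$ fraction of its width costs only $\eps^2$ in
divergence. Polynomially many decoys therefore conceal $\log N/\eps^2$ signs per
component. If the constraints are random, the class says almost nothing about
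these $k\log N/\eps^2$ signs, and each sign takes $1/\eps^2$ samples to learn.
A learner that uses fewer samples thus tells satisfiable instances from random
ones.

\subsection{Related work.}
\noindent{\bf Mixtures from general classes:}
Ashtiani, Ben-David and Mehrabian \cite{ABM18} improved the generic sample bound
of \cite{CDSS13}, again in exponential time. The closest algorithm to ours is
the greedy method of Li and Barron \cite{LB99}. With $m$ samples it attains KL
divergence of order $m^{-1/2}$, up to factors that include a bound on the
log-likelihood ratios. The exponent $4$ in Theorem~\ref{thm:upper} is implicit
there. What we add is a bound with no assumptions and no extra logarithms, which
is what the lower bound matches. Rates of order $k/m$, up to logarithms, are
known under incoherence or compatibility conditions \cite{BTWB10,DS18}. Compton
et al.\ \cite{CLM26} find the optimal rates for arbitrary classes when $k=1$ or
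$k=N$. For a known target, Bhaskara, Suresh and Zadimoghaddam \cite{BSZ15} find
an approximation with $O(k/\eps^3)$ components, and give evidence from a planted
set cover problem that a polynomial dependence on $1/\eps$ is needed. Our
objective combines the free energy of Neal and Hinton \cite{NH98} with a penalty
used in exemplar clustering \cite{ESV12}.

\noindent{\bf Hardness of learning mixtures:}
The known lower bounds for high-dimensional Gaussian mixtures
\cite{DKS17,BRST21} concern exponentially large classes, and do not apply to a
learner that has time to read the class. We know of no earlier gap between
efficient and inefficient sample complexity for exact mixtures from an explicit
class.

\noindent{\bf Sparse regression and refutation:}
A similar gap between fast and slow rates arises in sparse linear regression.
Zhang, Wainwright and Jordan \cite{ZWJ14} proved hardness for estimators with
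sparse output. For unrestricted estimators there are reductions from negatively
spiked sparse PCA \cite{BDT24,KKMR24}. Like ours, these hide a cancellation
among a few columns, but their columns are dense and signed. The strategy of
ruling out improper learners by turning them into refutation algorithms is due
to Daniely, Linial and Shalev-Shwartz \cite{DLS13}. Our analysis of the decoys
is a second-moment form of the soft covering lemma (see \cite{Cuf13}).

\smallskip
\noindent{\bf Paper Structure.}
Section~\ref{sec:prelims} collects tools and Section~\ref{sec:alg} proves
Theorem~\ref{thm:upper}. Section~\ref{sec:reduction} turns a learner into a test
for a tiling problem, and Section~\ref{sec:csp} deduces
Theorem~\ref{thm:lower}. Section~\ref{sec:small} treats polynomially small
$\eps$.

\section{Preliminaries and notation}\label{sec:prelims}

We write $[n]=\{1,\dots,n\}$ and $\dtv(p,q)=\frac12\|p-q\|_1$, and $\E_p$
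denotes expectation over a point drawn from $p$. The $\chi^2$ divergence is
defined by $1+\chi^2(p\|q)=\sum_x p(x)^2/q(x)$. The quantity $1+\chi^2$ is
multiplicative over product distributions. By Cauchy--Schwarz, every event $S$
satisfies
\begin{equation}\label{eq:cs}
p(S)^2\le\bigl(1+\chi^2(p\|q)\bigr)\,q(S).
\end{equation}

\subsection{Basic Tools.}
The next fact is symmetrization followed by the contraction inequality, in the
form that allows an additive offset \cite{MZ03}.

\begin{fact}\label{fact:sym}
Let $x_1,\dots,x_m$ be drawn independently from $p$, and let
$\sigma_1,\dots,\sigma_m$ be independent uniform signs. Let $\{V_t\}$ be a
bounded family of functions, let $c_t\ge0$, and let $G$ be $2$-Lipschitz. Then
\[
\E\sup_t\Bigl\{\sum_{j}\bigl(G(V_t(x_j))-\E_pG(V_t)\bigr)-c_t\Bigr\}
\le 4\,\E\sup_t\Bigl\{\sum_j\sigma_jV_t(x_j)-c_t/4\Bigr\}.
\]
\end{fact}

We also use a consequence of Sauer's lemma (see \cite[Chapter 4]{DL01}).

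\begin{fact}\label{fact:sauer}
For $a_1,\dots,a_T\in\R^{j}$, the set $\{c:\langle w,a_c\rangle\ge0\}$ takes at
most $(T+1)^j$ values as $w$ ranges over $\R^j$.
\end{fact}

\section{Learning mixtures from an arbitrary class}\label{sec:alg}

\subsection{The algorithm.}
Given samples $x_1,\dots,x_m$, a \emph{credit assignment} is a nonnegative
$N\times m$ matrix $r$ whose columns sum to $1$, with $r_{ij}=0$ whenever
$f_i(x_j)=0$. Define
\[
w_i(r)=\frac1m\sum_jr_{ij},\qquad
F(r)=\sum_{i,j}r_{ij}\ln\frac{w_i(r)f_i(x_j)}{r_{ij}},\qquad
\size(r)=\sum_i\max_jr_{ij},
\]
where terms with $r_{ij}=0$ are zero. If $r$ is integral then $\size(r)$ is the
number of components that it uses.

\begin{framed}
\noindent Algorithm \textsc{Learn-Mixture}$(\C,k,m)$:

\noindent{\bf Input:} class $\C=\{f_1,\dots,f_N\}$ with $N\ge2$; sample access
to a $k$-mixture $p$ from $\C$
\begin{enumerate}
\item Draw $x_1,\dots,x_m$ from $p$. Set $L=4\ln(Nm)$ and
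$\lambda=32\sqrt{mL/k}$.
\item Find a credit assignment $\hat r$ that maximizes
$F(r)-\lambda\,\size(r)$ to within an additive $1$.
\item Draw $k'=\lceil\sqrt{mk/L}\,\rceil$ indices independently from
$w(\hat r)$. Return the average $h$ of the corresponding components.
\end{enumerate}
\end{framed}

The function $(r,w)\mapsto r\ln(w/r)$ is jointly concave. Step~2 therefore
maximizes a concave function over a product of simplices, and the ellipsoid
method does this in polynomial time \cite{GLS88}.

\begin{theorem}\label{thm:alg}
The output of \textsc{Learn-Mixture} satisfies
$\E\,\dtv(p,h)=O\bigl((kL/m)^{1/4}\bigr)$.
\end{theorem}

Theorem~\ref{thm:upper} follows from Markov's inequality with
$m=\lceil Ck\ln N/\eps^4\rceil$ for a large constant $C$. Indeed, $k\le N$ and
$\eps\ge1/N$ give $L=O(\ln N+\ln C)$, and $k'=O(k/\eps^2)$.

\subsection{Analysis.}
The likelihood ratios $f_i/p$ can be unbounded, but the penalty allows us to
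replace them by truncated versions. Let $\psi(z)=z$ for $0\le z\le1$ and
$\psi(z)=1+\ln z$ for $z>1$. This function is concave and $\psi(z)\le z$. For
$i\in[N]$ and $b\in[m]$ define, on the support of $p$,
\[
\phi_{i,b}=2b\,\psi\Bigl(\frac{f_i}{2bp}\Bigr)\le\frac{f_i}{p}.
\]
For a probability vector $w$ and $\mathbf b\in[m]^N$ put
$V_{w,\mathbf b}=\sum_iw_i\phi_{i,b_i}$ and $B_{w,\mathbf b}=\sum_iw_ib_i$.
Note that $\E_pV_{w,\mathbf b}\le1$.

In place of the logarithm we use the $2$-Lipschitz function
$G(y)=\min_{1/2\le\gamma\le2}(\gamma y-1-\ln\gamma)$. It satisfies
\begin{equation}\label{eq:G}
y-1-G(y)\ \ge\ \tfrac18(\sqrt y-1)^2\qquad(y\ge0).
\end{equation}
For $1/2\le y\le2$ this follows from $G(y)=\ln y\le2(\sqrt y-1)$. For $y>2$ the
left side is $y/2-\ln2\ge y/8$. For $y<1/2$ it is $\ln2-y\ge1/8$.

\begin{lemma}\label{lem:dual}
For every credit assignment $r$ there is $\mathbf b\in[m]^N$ such that, with
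$w=w(r)$,
\[
B_{w,\mathbf b}\le2\,\size(r)\qquad\text{and}\qquad
F(r)-\sum_j\ln p(x_j)\le\sum_jG\bigl(V_{w,\mathbf b}(x_j)\bigr).
\]
\end{lemma}

\begin{proof}
Indices with $w_i=0$ contribute nothing. For the others, $\max_jr_{ij}/w_i$ lies
in $[1,m]$, and we let $b_i$ be its ceiling. This gives the first inequality,
and also $r_{ij}\le w_ib_i$ for all $j$.

For $0\le\rho\le y$ we have $\rho\ln(yz/\rho)+\rho\le y\psi(z)$, since the left
side is largest at $\rho=y\min\{z,1\}$. Fix $j$ and $\gamma\in[1/2,2]$. Taking
$\rho=r_{ij}$, $y=w_ib_i$ and $z=\gamma f_i(x_j)/(b_ip(x_j))$, we get
\[
r_{ij}\ln\frac{\gamma\,w_if_i(x_j)}{r_{ij}\,p(x_j)}+r_{ij}
\le w_ib_i\,\psi\Bigl(2\gamma\cdot\frac{f_i(x_j)}{2b_ip(x_j)}\Bigr)
\le\gamma\,w_i\,\phi_{i,b_i}(x_j).
\]
The last step uses the concavity of $\psi$ and $2\gamma\ge1$. Summing over $i$
gives
\[
\sum_ir_{ij}\ln\frac{w_if_i(x_j)}{r_{ij}}-\ln p(x_j)
\le\gamma V_{w,\mathbf b}(x_j)-1-\ln\gamma .
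\]
Now minimize over $\gamma$ and sum over $j$.
\end{proof}

\begin{lemma}\label{lem:max}
We have $\E_p\phi_{i,b}^2\le8b$. Moreover, if $m\ge16kL$ and
$S_{i,b}=\sum_j\sigma_j\phi_{i,b}(x_j)$ for independent uniform signs
$\sigma_j$, then
\[
\E\max_{i,b}\bigl\{S_{i,b}-\lambda b/16\bigr\}\le4\sqrt{mkL}+3.
\]
\end{lemma}

\begin{proof}
Let $z=f_i/(2bp)$, so that $\E_pz\le1/(2b)$. Checking $z\le1$ and $z>1$
separately gives $\cosh\psi(z)-1\le2z$. In particular $\psi(z)^2\le4z$, which
is the first claim. For $0\le\theta\le1$ we also get
$\cosh(\theta\psi(z))\le1+2\theta^2z$, and hence
$\E\exp(\theta S_{i,b}/(2b))\le\exp(m\theta^2/b)$. Markov's inequality with
$\theta=\min\{1,\sqrt{bL/m}\}$ shows that, except with probability $e^{-L}$,
\[
S_{i,b}\le4\sqrt{mbL}+4bL\le
\bigl(b\sqrt{mL/k}+4\sqrt{mkL}\bigr)+b\sqrt{mL/k}
=\lambda b/16+4\sqrt{mkL}.
\]
Here we used the AM--GM inequality and $m\ge16kL$. Since $\E S_{i,b}^2\le8m^2$,
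Cauchy--Schwarz shows that the $Nm$ exceptional events add at most
$Nm\sqrt{8m^2e^{-L}}\le3$ to the expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We may assume $m\ge16kL$, as otherwise the bound is trivial. Write
$p=\sum_iw_i^*f_i$ with at most $k$ nonzero weights, and let
$r^*_{ij}=w^*_if_i(x_j)/p(x_j)$. Then $\size(r^*)\le k$, and
\[
F(r^*)=\sum_j\ln p(x_j)+m\sum_iw_i(r^*)\ln\frac{w_i(r^*)}{w_i^*}
\ge\sum_j\ln p(x_j).
\]
Apply Lemma~\ref{lem:dual} to $\hat r$, and write $V=V_{w,\mathbf b}$,
$B=B_{w,\mathbf b}$ and $\Delta=-\E_pG(V)$. Comparing $\hat r$ with $r^*$ gives
$\sum_jG(V(x_j))-\lambda B/2\ge-\lambda k-1$. Equivalently,
\[
m\Delta+\lambda B/4\le\lambda k+1+
\Bigl\{\sum_j\bigl(G(V(x_j))-\E_pG(V)\bigr)-\lambda B/4\Bigr\}.
\]
Bound the term in braces by its supremum over all $(w,\mathbf b)$ and apply
Fact~\ref{fact:sym}. The expression that results is linear in $w$, so its
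supremum is the maximum in Lemma~\ref{lem:max}. Hence
$\E[m\Delta+\lambda B/4]\le48\sqrt{mkL}+13\le61\sqrt{mkL}$. By (\ref{eq:G}),
\begin{equation}\label{eq:Delta}
\Delta\ge(1-\E_pV)+\tfrac18\,\E_p(\sqrt V-1)^2,
\end{equation}
and both terms on the right are nonnegative. Therefore
$\E\Delta\le61\sqrt{kL/m}$ and $\E B\le8k$.

Let $V'$ be the average of $\phi_{i,b_i}$ over the indices drawn in Step~3. Then
$pV'\le h$ pointwise, so
\[
\|h-p\|_1\le(1-\E_pV')+\E_p|V'-V|+\E_p|V-1|.
\]
Take expectations over Step~3. The first term has mean $1-\E_pV\le\Delta$. The
second has mean at most $\sqrt{8B/k'}$, because $V'$ is an average of $k'$
independent terms with mean $V$ and $\E_p\phi_{i,b}^2\le8b$ (this is Maurey's
sampling argument). The third is at most $2\sqrt{8\Delta}$, by Cauchy--Schwarz
and (\ref{eq:Delta}). Averaging over the sample, each of the three is
$O((kL/m)^{1/4})$.
\end{proof}

\section{From learning mixtures to testing tilings}\label{sec:reduction}

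Our reduction passes through the following problem.

\begin{definition}
A \emph{$(v,D,Q)$-tiling instance} consists of a $D$-regular bipartite
multigraph with $v$ vertices on each side, and a list of $Q$ \emph{tiles} at
each vertex. A tile at $u$ gives a sign to each of the $D$ edges at $u$. An
assignment $x$ of signs to all edges \emph{fits} $u$ if its restriction to the
edges at $u$ is a tile at $u$. The instance is \emph{almost solvable} if some
assignment fits all but at most $2v/D$ vertices. It has \emph{random tiles} if
all signs on all tiles are independent and uniform.
\end{definition}

\noindent{\bf Parameters.}
Given $0<\eps\le1/100$, let $A=2^a\ge2$ be the power of two with
$1/(96\eps)<A\le1/(48\eps)$. Given integers $\ell\ge8$ and $v$, set
\begin{gather*}
\beta=\frac1{6A-5},\qquad d=A^2\ell,\qquad D=3ad,\qquad Q=2^\ell,\qquad T=vd,\\
g=\lceil(\log_2v)/\ell\rceil,\qquad k=\lfloor7v/g\rfloor,\qquad N=Q^{8g},\qquad
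\kappa=10^{-12}.
\end{gather*}
We assume throughout that $D\le Q\le v^2$. Then $8\eps\le\beta\le1/A$,
$d\ge32$, $v\le Q^g\le v^3$ and $2T\le N$. Also $k\ln N\le40v\ell$, which gives
\begin{equation}\label{eq:budget}
\frac{\kappa\,k\ln N}{\eps^4}\le\frac{T}{32\beta^2}
\qquad\text{and}\qquad
\frac{\kappa\,k\ln N}{\eps^2}\le\frac{T}{64}.
\end{equation}

\begin{theorem}\label{thm:reduction}
Let $\mathcal A$ be an algorithm for $k$-mixtures from classes of $N$
distributions over $2T$ points, of one of the following two kinds:
\begin{enumerate}
\item[(a)] an $\eps$-learner that uses at most $\kappa\,k\ln N/\eps^4$ samples;
\item[(b)] an algorithm that, given the table of $p$, finds with probability
$2/3$ a mixture of at most $\kappa\,k/\eps^2$ members of the class within
distance $\eps$ of $p$.
\end{enumerate}
Then there is a test for $(v,D,Q)$-tiling instances that runs in time
$\mathrm{poly}(v)$ plus one call to $\mathcal A$. It accepts every almost
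solvable instance with probability at least $2/3$. On every graph, it accepts an
instance with random tiles with probability at most $e^{-T/32}$.
\end{theorem}

We build the test in three stages.

\subsection{First stage: the target.}
The domain is $[T]\times\{\pm1\}$. For $s\in\{\pm1\}^T$ let
\[
p_s(c,\sigma)=\frac{1+\beta\sigma s_c}{2T}.
\]
The $\chi^2$ divergence of $p_s$ from the uniform distribution is $\beta^2$. The
\emph{sign pattern} of a distribution $h$ is the vector whose $c$-th entry is
$+1$ if $h(c,+1)\ge h(c,-1)$, and $-1$ otherwise. The next lemma holds for any
$T$ and any $\beta\in[8\eps,1]$.

\begin{lemma}\label{lem:null}
Let $s$ be uniform. Let $Y$ be a random variable whose law $\mu_s$ given $s$
satisfies $1+\chi^2(\mu_s\|\mu)\le e^{\alpha}$ for all $s$ and some fixed $\mu$.
Let $\mathcal H(Y)$ be a set of distributions with at most $e^{\alpha'}$
distinct sign patterns. If $\alpha+\alpha'\le T/16$, then the probability that
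some $h\in\mathcal H(Y)$ has $\dtv(h,p_s)\le\eps$ is at most $e^{-T/32}$.
\end{lemma}

\begin{proof}
Each coordinate where the sign pattern of $h$ differs from $s$ contributes at
least $\beta/T$ to $\|h-p_s\|_1$. So if $\dtv(h,p_s)\le\eps$, there are at most
$2\eps T/\beta\le T/4$ such coordinates. If $Y$ were drawn from $\mu$
independently of $s$, Hoeffding's inequality and a union bound would give the
event probability at most $e^{\alpha'-T/8}$. Applying (\ref{eq:cs}) to the joint
law of $(s,Y)$, its true probability is at most
$e^{(\alpha+\alpha'-T/8)/2}\le e^{-T/32}$.
\end{proof}

\subsection{Second stage: components that cancel.}
Split the $D=3ad$ edges at each left vertex into $d$ \emph{cells} of $3a$ edges.
Identify the set of all cells with $[T]$. Within each cell, give the edges
weights $\omega_e$ that take each of the values $1,2,4,\dots,2^{a-1}$ three
times. The weights in a cell sum to $W=3(A-1)$. For signs $y$ on the edges of a
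cell $c$, put
\[
z_c(y)=\sum_{e\in c}\omega_ey_e\in[-W,W].
\]

For a left vertex $u$ and integers $\theta_c\in[-W-1,W+1]$ indexed by the cells
of $u$, define a vector over the domain by
\[
\mathsf L_{u,\theta}(c,\sigma)=W+1+\sigma\theta_c
\quad\text{if $c$ is a cell of $u$,}
\]
and zero elsewhere. For a right vertex $u$ and signs $y$ on its edges, define
\[
\mathsf R_{u,y}(c,\sigma)=\sum_{e\in c,\ e\text{ at }u}\omega_e(1-\sigma y_e).
\]
Each of these vectors is nonzero, has integer entries in $[0,6A]$, and has at
most $D$ nonzero entries. For any assignment $x$ to all edges and any $s$,
\begin{equation}\label{eq:cancel}
\sum_{u\text{ left}}\mathsf L_{u,\,z(x)+s}(c,\sigma)
+\sum_{u\text{ right}}\mathsf R_{u,x}(c,\sigma)
=2W+1+\sigma s_c ,
\end{equation}
where the subscripts are restricted to the cells or edges at $u$. Indeed, the
first sum is $W+1+\sigma(z_c(x)+s_c)$ and the second is $W-\sigma z_c(x)$. Since
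$2W+1=1/\beta$, the right side of (\ref{eq:cancel}) is proportional to $p_s$.
It does not depend on $x$.

\subsection{Third stage: hiding the perturbation.}
Let $\nu_{+1}$ and $\nu_{-1}$ be the laws of $z_c(y)+1$ and $z_c(y)-1$ for
uniform $y$, and let $\nu$ be their average. The weights were chosen to make
these laws close.

\begin{lemma}\label{lem:smooth}
$\chi^2(\nu_{\pm1}\|\nu)\le3/(2A^2)$.
\end{lemma}

\begin{proof}
We have $z_c(y)=2(U_1+U_2+U_3)-W$, where the $U_i$ are independent and uniform
on $\{0,\dots,A-1\}$. Let $\pi$ be the law of $U_1+U_2+U_3$, which is symmetric
and unimodal. Then
\[
\chi^2(\nu_{\pm1}\|\nu)=\frac12\sum_{j=0}^{3A-2}
\frac{(\pi(j)-\pi(j-1))^2}{\pi(j)+\pi(j-1)} .
\]
It suffices to show that each term is at most $A^{-3}$. For $j\le A-1$ we have
$\pi(j)=\binom{j+2}2A^{-3}$, so the term equals $A^{-3}$. By symmetry the same
holds for $j\ge2A-1$. For the remaining $j$, both $\pi(j)$ and $\pi(j-1)$ are at
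least $\pi(A-1)\ge1/(2A)$. Their difference is
$(\Pr[U_1+U_2=j]-\Pr[U_1+U_2=j-A])/A$, which is at most $A^{-2}$ in absolute
value.
\end{proof}

For a tile $y$ at a left vertex $u$, a \emph{decoy sequence} consists of $Q^4$
vectors indexed by the cells of $u$. One uniformly random position holds
$(z_c(y)+s_c)_c$. The other positions hold independent draws from
$\nu^{\otimes d}$.

\begin{lemma}\label{lem:decoy}
Suppose the tiles are random. Let $\mu_s$ be the joint law, given $s$, of
independently generated decoy sequences for all $vQ$ left tiles. Let $\mu$ be
the law under which all their vectors are independent draws from
$\nu^{\otimes d}$. Then $1+\chi^2(\mu_s\|\mu)\le e^{T/32}$.
\end{lemma}

\begin{proof}
Consider one sequence $\theta^{1},\dots,\theta^{Q^4}$. The inserted vector has
law $\bigotimes_c\nu_{s_c}$. Let $\rho$ be its density with respect to
$\nu^{\otimes d}$. By Lemma~\ref{lem:smooth}, the second moment of $\rho$ under
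$\nu^{\otimes d}$ is at most $(1+3/(2A^2))^d\le e^{3\ell/2}\le Q^3$. The density
of the whole sequence is $Q^{-4}\sum_j\rho(\theta^j)$. Under $\mu$ this is an
average of independent terms, with mean $1$ and variance at most $1/Q$. The $vQ$
sequences are independent given $s$, because the tiles are. Hence
$1+\chi^2(\mu_s\|\mu)\le(1+1/Q)^{vQ}\le e^{v}\le e^{T/32}$.
\end{proof}

\subsection{The test.}
Two further devices appear in the test. Point masses repair the few vertices
that an assignment does not fit. Grouping vertices trades a smaller $k$ for a
larger $N$, which produces the factor $\log N$ in the bound.

\begin{framed}
\noindent Algorithm \textsc{Test-Tiling}:

\noindent{\bf Input:} a $(v,D,Q)$-tiling instance; an algorithm $\mathcal A$ as
in Theorem~\ref{thm:reduction}
\begin{enumerate}
\item Draw $s\in\{\pm1\}^T$ uniformly. Generate a decoy sequence for each left
tile.
\item Give each vertex $u$ a list of \emph{pieces}:
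\begin{enumerate}
\item if $u$ is on the left, $\mathsf L_{u,\theta}$ for each $\theta$ in its
decoy sequences;
\item if $u$ is on the right, $\mathsf R_{u,y}$ for each tile $y$ at $u$;
\item in both cases, a point mass of each weight $1,\dots,6A$ at each
$(c,\sigma)$ such that $c$ contains an edge at $u$.
\end{enumerate}
\item Split the vertices into $\lceil2v/g\rceil$ groups of size at most $g$. For
each group and each nonempty set of at most $g$ of its pieces, put the
normalized sum of those pieces into $\C$.
\item Run $\mathcal A$ on $k$ and $\C$, giving it samples from $p_s$ in case (a)
and the table of $p_s$ in case (b). Accept if it stays within its time and
sample bounds and returns a hypothesis $h$ of the required form with
$\dtv(h,p_s)\le\eps$.
\end{enumerate}
\end{framed}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
A vertex has at most $Q^5+12AD\le2Q^5$ pieces, since $A\le D\le Q$. A group
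therefore has at most $2gQ^5$ pieces and contributes at most
$(2eQ^5)^g\le Q^{6g}$ distributions. So $|\C|\le2vQ^{6g}\le N\le v^{24}$, and we
repeat members to make the size exactly $N$. The bound on the running time
follows.

Suppose the instance is almost solvable, by an assignment $x$. Consider the $2v$
summands in (\ref{eq:cancel}). If $x$ fits $u$, then the summand for $u$ is a
piece of $u$. Otherwise it is a sum of at most $D$ distinct point masses of $u$.
Thus $p_s$ is proportional to a sum of at most $2v+D\cdot2v/D=4v$ pieces. Within
each group, split the pieces used into sets of size $g$ and at most one smaller
set. This writes $p_s$ as a mixture of at most $4v/g+\lceil2v/g\rceil\le7v/g$
members of $\C$. So for every outcome of Step~1, $p_s$ is exactly a $k$-mixture
from $\C$, and the test accepts with probability at least $2/3$.

Now fix the graph and suppose the tiles are random. The class $\C$ is determined
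by the decoy sequences and the right tiles, and the right tiles are independent
of $s$ and of the decoy sequences.

In case (a), let $Y$ consist of the decoy sequences, the right tiles, the $m$
samples and the coins of $\mathcal A$. These are independent given $s$. By
Lemma~\ref{lem:decoy} and (\ref{eq:budget}), Lemma~\ref{lem:null} applies with
$\alpha=T/32+m\beta^2\le T/16$, $\mathcal H(Y)=\{h\}$ and $\alpha'=0$.

In case (b), let $Y$ consist of the decoy sequences and the right tiles, so that
$\alpha=T/32$. Let $\mathcal H(Y)$ be the set of all mixtures of at most
$j=\lfloor\kappa k/\eps^2\rfloor$ members of $\C$. By Fact~\ref{fact:sauer} they
have at most $(N(T+1))^j\le N^{2j}$ sign patterns. By (\ref{eq:budget}) we may
take $\alpha'=T/32$.

In both cases the test accepts only if some member of $\mathcal H(Y)$ is within
$\eps$ of $p_s$. This has probability at most $e^{-T/32}$.
\end{proof}

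Each member of $\C$ is supported on at most $gD$ points, so it is a histogram
with at most $2gD+1=O(\log N\cdot\log(1/\eps)/\eps^2)$ bins. The domain has size
$2T=\Theta(k\log N/\eps^2)$. These are the bounds quoted in the introduction.

\section{From random CSPs to tilings}\label{sec:csp}

It remains to show that the test of Theorem~\ref{thm:reduction} contradicts
Hypothesis~\ref{hyp}. Call a list of $Q$ strings in $\{\pm1\}^D$ \emph{good} if
some distribution on its entries has uniform marginals on all pairs of
coordinates. Austrin and H{\aa}stad \cite{AH11} determined how long a random
list must be to be good. The following crude bound is enough here.

\begin{lemma}\label{lem:good}
A uniformly random list is good with probability at least
$1-2D^4e^{-Q/(18D^4)}$.
\end{lemma}

\begin{proof}
For $S\subseteq[D]$ let $y_S=\prod_{i\in S}y_i$, and let $b_S$ be the average of
$y_S$ over the list. By Hoeffding's inequality, with the stated probability
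$|b_S|\le1/(3D^2)$ for all $1\le|S|\le4$. Assume this. Index a matrix $H$ by the
at most $D^2$ sets of size $1$ or $2$, with $H_{S,S'}=b_{S\triangle S'}$. Each
row of $H-I$ has $\ell_1$ norm at most $1/3$. So the system $H\xi=-b$ has a
solution with $\|\xi\|_\infty\le1/(2D^2)$, and hence $\|\xi\|_1\le1/2$. Give each
entry $y$ the positive weight $1+\sum_S\xi_Sy_S$. For $|S|\in\{1,2\}$, the
weighted mean of $y_S$ is proportional to $b_S+(H\xi)_S=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $\eps$. Since $Q=2^\ell$ while $D$ is linear in $\ell$, we can fix
$\ell\ge8$ so that $Q\ge D$ and a random list is good with probability at least
$1-\gamma$, where $\gamma=1/(8D)$.

Let $P$ have one block of $D$ inputs for each good list $\tau$, and let $P$ be
true when every block is an entry of its list. A product of pairwise uniform
distributions, one for each block, shows that $P$ is pairwise uniform. Set
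$\Lambda=4\gamma^{-D}$ and $\eta=1/(\Lambda D^2)$. The predicate and both
constants depend only on $\eps$. Given an instance of $\mathrm{CSP}(P)$ with $M$
variables and $\Lambda M$ constraints, proceed as follows.

\begin{enumerate}
\item For each constraint draw a uniformly random list $\tau$. If $\tau$ is good,
select the block of the constraint that belongs to $\tau$. Otherwise select the
first block and \emph{mark} the constraint. The selected block consists of a
$D$-tuple of variables, its \emph{scope}, and the signs $\sigma\in\{\pm1\}^D$ of
its literals. Attach to the scope the tiles $(\sigma_iy_i)_{i\le D}$ for
$y\in\tau$.
\item Looking only at the scopes, greedily choose a maximal family of disjoint
scopes from the first half of the constraints. These are left vertices. Choose
right vertices from the second half in the same way. A vertex is marked if its
constraint is.
\item Add fewer than $D$ dummy variables, so that there are $vD$ variables in
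all. On each side, split the uncovered variables into further $D$-tuples. Mark
these vertices and give them random tiles. Each variable now lies in one left
and one right vertex, and we regard it as an edge between them.
\item If more than $v/D$ vertices are marked, accept. Otherwise run
\textsc{Test-Tiling}.
\end{enumerate}

Suppose an assignment violates at most $\eta\Lambda M\le v/D$ constraints. It
fits every unmarked vertex whose constraint it satisfies. So either Step~4
accepts at once, or the tiling instance is almost solvable. In both cases we
accept with probability at least $2/3$.

Suppose instead that the CSP instance is random. Whichever block is selected,
its scope and signs are uniform. So the scopes are independent and uniform, the
tiles are uniform, and the tiles and marks of Step~1 are independent of the
scopes. Conditioned on the graph, the instance therefore has random tiles, and
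\textsc{Test-Tiling} would accept it with probability $o(1)$.

We must still bound the number of marked vertices. For large $M$, a fixed set of
at least $\gamma M$ variables contains a random scope with probability at least
$\gamma^D/2$. The probability that some such set contains no scope from a given
half is thus at most $2^M\exp(-\Lambda M\gamma^D/4)=(2/e)^M$. By maximality,
with probability $1-o(1)$ Step~2 leaves fewer than $\gamma M$ variables
uncovered on each side. Step~3 then marks at most $2\gamma v+2$ vertices. Each
of the at most $2v$ vertices from Step~2 is marked independently with
probability at most $\gamma$, so with probability $1-o(1)$ at most $4\gamma v$
of them are marked. The total is at most $6\gamma v+2\le v/D$ for large $v$.
Hence a random instance is accepted with probability $o(1)$.

For large $v$ we have $Q\le v^2$, $2T\le N$ and $k^2\le N\le k^{25}$, and $k$
tends to infinity with $v$. So an efficient algorithm as in (a) or (b)
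contradicts Hypothesis~\ref{hyp}. Finally $k\ln N\le40v\ell=O(M)$, so an
algorithm with running time $N^{o(k)}$ contradicts its exponential form.
\end{proof}

\section{Polynomially small error}\label{sec:small}

Theorem~\ref{thm:reduction} does not need $\eps$ to be constant. Take
$\ell=\lfloor2\log_2v\rfloor$ and any $v^{-1/9}\le\eps\le1/100$. Then $g=1$,
$k=7v$ and $Q\ge v^2/2$, and $D\le v^{1/4}$ for large $v$. An efficient learner
with $\kappa\,k\ln N/\eps^4$ samples would distinguish random tiles from
\emph{planted} tiles on every graph. Planted tiles are obtained from random
tiles by drawing a uniform assignment $x$ and, at each vertex, replacing a
uniformly random tile by the restriction of $x$.

We show that low-degree polynomials cannot make this distinction. This is a
common form of evidence for hardness \cite{KWB19}, but it is not a proof of
hardness.

\begin{proposition}\label{prop:lowdeg}
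Let $v$ be large, $D\le v^{1/4}$ and $Q\ge v^2/2$. There is a graph on which
every polynomial $\Phi$ of degree at most $\sqrt v$ in the signs of the tiles
satisfies
\[
|\E_{\mathrm{planted}}\Phi-\E_{\mathrm{random}}\Phi|
\le O(1/v)\cdot\sqrt{\mathrm{Var}_{\mathrm{random}}\Phi}.
\]
\end{proposition}

\begin{proof}
Take the union of $D$ independent random perfect matchings. A fixed set of
$j\le\sqrt v$ vertices spans at least $3j$ edges with probability at most
$\binom{jD}{3j}(2j/v)^{3j}\le(2Dj/v)^{3j}$. There are at most $(2ev/j)^j$ such
sets, and $\sum_{j\le\sqrt v}(16eD^3j^2/v^2)^j=o(1)$. So we may fix a graph in
which any $j\le\sqrt v$ vertices span fewer than $3j$ edges.

The multilinear monomials are orthonormal under random tiles. By Cauchy--Schwarz
it suffices to show that the squared planted means of the nonconstant monomials
of degree at most $\sqrt v$ sum to $O(1/v^2)$. A monomial has nonzero planted
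mean only if it involves at most one tile at each vertex, and involves each edge
at both ends or at neither. Such a monomial is specified by a set of edges,
touching $j$ vertices for some $2\le j\le\sqrt v$, together with one tile at each
of those vertices. Its planted mean is $Q^{-j}$. There are at most
$(2v)^j2^{3j}Q^j$ such monomials for each $j$. The sum is therefore at most
$\sum_{j\ge2}(16v/Q)^j=O(1/v^2)$.
\end{proof}

\section{Conclusions and future work}

For histograms, efficient algorithms reach the dependence $1/\eps^2$ that
\cite{CDSS13} asked for. Under the random CSP hypothesis no general algorithm
can do so: the right dependence is $1/\eps^4$, and a single convex program
attains it.

Can the lower bound be based on random 3SAT alone, or on planted clique? Our
proof also needs $k$ to be large in terms of $1/\eps$, and it leaves open the
case in which $k$ grows slowly and $\eps$ is polynomially small in $N$. Finally,
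it would be interesting to know whether such a gap occurs for a familiar
geometric class, such as uniform distributions on simplices in a fixed
dimension.

\appendix

\section{Proof of Proposition~\ref{prop:info}}\label{ap:info}

For the upper bound, consider the $k$-mixtures whose weights are multiples of
$1/\lceil10k/\eps\rceil$. Since $k\le N$ and $\eps\ge1/N$ there are $N^{O(k)}$
of them, and one is within $\eps/10$ of $p$. Given $H$ candidates and
$O(\log H/\eps^2)$ samples, the minimum distance estimate
\cite[Theorem~6.3]{DL01} returns, with probability $2/3$, a candidate whose
distance from $p$ is at most three times the best distance plus $\eps/2$.

For the lower bound, let $j=\lfloor\log_2(N/k)\rfloor$, $T=kj$ and
$\beta=8\eps$, and define $p_s$ as in Section~\ref{sec:reduction}. Split $[T]$
into $k$ blocks of size $j$. Let $\C$ consist of the conditional distributions
of all the $p_s$ on all the blocks. Then $|\C|=k2^j\le N$, and every $p_s$ is a
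$k$-mixture from $\C$. By Lemma~\ref{lem:null}, a learner with at most
$T/(16\beta^2)$ samples succeeds on a random $p_s$ with probability at most
$e^{-T/32}$, which is less than $2/3$ for large $N$. Since $N\ge k^2$ we have
$T=\Omega(k\log N)$, and the bound follows. \qed

\end{document}
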